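\documentclass[11pt]{article}
\usepackage[margin=1.03in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\norm}[1]{\left\lVert #1 \right\rVert}
\newcommand{\abs}[1]{\left\lvert #1 \right\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\smallskip\noindent\emph{#1}}

\title{\textbf{Certified Approximation by Direct Comparison:}\\
\textbf{Shorter Proofs of Encoding-Cost Transport\\ and Effective Linear Universality}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Assume quasi-uniform dyadic refinement of $(0,1)$, supplied local evidence of
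approximation order $r\ge2$, a compiler that shares earlier derivations, and new proof
data at each level bounded by a multiple of that level's ordinary encoding size $B_n$.
The transport theorem of Ball\'us Santacana then gives a $W^{1,2}$ certificate of accuracy
$\varepsilon$ that contains its whole construction history and has size
$O(B_{m(\varepsilon)})$, where $m(\varepsilon)=O(\log(1/\varepsilon)/(r-1))$.  We give a
shorter, self-contained proof of the full statement, with its query and verification
bounds.  Any two levels are compared by a single triangle inference, which removes the
chains of transitions and their tail series.

We also reprove the representation theorem that accompanies it: every real computable
Banach space embeds into $C([0,1])$ by a uniformly computable linear isometry whose inverse
is computable on the range.  The embedding is given by a formula, built from one convex
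minimization in $\ell^2$ and one explicit space-filling curve.  No effective Hahn--Banach
or Hausdorff--Alexandroff theorem is needed.
\end{abstract}

\section{Introduction}\label{sec:intro}

A certified approximation consists of a finite code and a finite reason to trust it.  Two
problems come with this notion.  One is to find a language of codes that serves every
space of interest.  The other is to bound the cost of keeping all the reasons when an
approximation is assembled from local pieces and refined repeatedly.  Ball\'us
Santacana~\cite{Ballus} answers the second with his main theorem, on evidence transport at
encoding cost~\cite[Thm.~7.4]{Ballus}, and the first with an effective Banach--Mazur
theorem~\cite[Thm.~3.2]{Ballus}.  We give simpler proofs of both, under the same hypotheses
and without using any result of that paper.

The transport theorem starts from approximants $p_n$ to a function $f$, with certified
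errors $E_n$.  The original proof passes to certified bounds on $p_{n+1}-p_n$, sums the
series of these bounds to get a Cauchy modulus, extracts chains of transitions as evidence
for the modulus, and then identifies the limit with $f$.  This detour can be avoided.  The
evidence for $E_n$ and $E_k$ already certifies
\[
 \norm{p_n-p_k}\le E_n+E_k
\]
by one triangle inference, however far apart the levels are.  The inference reuses stored
evidence and does not read a name of $f$.  What remains is to choose a subsequence and
count nodes.

For the embedding theorem, the task is to run through the dual unit ball along a
computable path.  The original proof builds a norming family by Bishop's approximate
Hahn--Banach theorem and obtains dense points from the bipolar theorem.  It then proves
computable compactness, maps Cantor space onto the ball by the effective
Hausdorff--Alexandroff theorem, and extends functions from the Cantor set to the interval.
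We use convexity instead.  For a suitable operator $A:\ell^2\to X$ with dense range and a
fixed curve $\gamma$ that fills the Hilbert cube, the embedding is
\begin{equation}\label{eq:formula}
 J(Aa)(t)=\ip{P\gamma(t)}{a},
 \qquad
 Py=\operatorname*{arg\,min}_{b\in\ell^2}
 \Bigl(\norm{A(y-b)}+\tfrac12\abs b^2\Bigr).
\end{equation}
By the parallelogram law, a finite grid search computes the minimizer.

\paragraph{Contributions.}
The theorems are those of~\cite{Ballus}; the contribution lies in the proofs.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em,itemsep=2pt,topsep=3pt]
\item Theorem~\ref{thm:transport} is the transport theorem under its original hypotheses
(H1)--(H7).  The proof uses no transition chain and no series of errors.  Its analytic
input is proved by one pointwise estimate, with the original constant.
\item Theorem~\ref{thm:embedding} is the embedding theorem for all real computable Banach
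presentations, uniformly in an index.  Formula~\eqref{eq:formula} replaces the first six
of the seven original steps, together with the lemma that precedes them.
\end{enumerate}
The second simplification is the larger one.  The original proof of the transport theorem
is already elementary, and we keep its final witness and its geometric count of nodes.

\paragraph{Organization.}
Section~\ref{sec:setting} recalls the definitions.  Section~\ref{sec:embedding} treats the
embedding theorem and Section~\ref{sec:transport} the transport theorem; neither depends
on the other.  Section~\ref{sec:related} records the sources of the ideas, and
Section~\ref{sec:limits} the limits of the claims.

\section{Represented spaces and finite certificates}\label{sec:setting}

The definitions are taken from~\cite{Ballus}, and computability is meant in the Type-2
sense~\cite{Weihrauch}.  We use the same symbol for a code and for the vector it denotes.

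\subsection{Banach presentations}

\begin{definition}[Presentations and names]\label{def:banach}
A \emph{real computable Banach presentation} is a real Banach space $X$ with an effectively
enumerated dense rational subspace $\{v_1,v_2,\dots\}$, called the \emph{core}.  Sums,
rational multiples and norms of core vectors are computable from their codes.  An
\emph{index} specifies these algorithms.  A \emph{name} of $x\in X$ is a sequence of core
vectors whose $n$th term lies within $2^{-n}$ of $x$.  The standard presentation of
$C([0,1])$ has the rational polygonal functions as its core.
\end{definition}

\subsection{Evidence in \texorpdfstring{$W^{1,2}(0,1)$}{W12(0,1)}}

The norm is given by $\norm u^2=\int_0^1(u^2+u'^2)$.  A \emph{code} is a continuous
piecewise polynomial with rational breakpoints and coefficients.  The evidence language
includes rules for symmetry, the triangle inequality, and weakening of a bound.

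\begin{definition}[Sobolev names and certificates]\label{def:cert}
A \emph{name} $\nu$ produces codes $\nu(s)$, $s\ge0$, and on request, for $t\ge s$, finite
evidence for $\norm{\nu(t)-\nu(s)}\le2^{-s}$.  It names the limit of these codes.  The
checker accepts a witness $(s,\sigma)$ for a code $p$ at a rational bound $q$ when
\begin{equation}\label{eq:check}
 q>2^{-s},\qquad \sigma=\norm{\nu(s)-p}^2,\qquad \sigma<(q-2^{-s})^2.
\end{equation}
A \emph{certificate} over $\nu$ at tolerance $\varepsilon$ is a triple $(p,q,V)$ with
$q<\varepsilon$ and $V$ accepted for $p$ at bound $q$.
\end{definition}

\begin{definition}[Genealogies]\label{def:genealogy}
A \emph{genealogy} of $p$ is a finite directed acyclic graph whose leaves are accepted
inputs or certified structural data, whose other nodes are valid applications of evidence
rules, and whose root records the construction of $p$.  Each node is stored once and is
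cited by a binary index.  A \emph{provenance-complete certificate} $(p,q,V,H)$ is a
certificate together with a genealogy $H$ of $p$.  Its size is the total bit length of its
four entries.  A \emph{system} of such certificates is an algorithm that returns one for
each rational $\varepsilon>0$.
\end{definition}

We write $Q_{\rm target}$ for the number of calls to an independently given name of the
limit; reading supplied local evidence is not such a call.  We write $Q_{\rm source}$ for
the precision to which source names are read in order to generate that local evidence.

\section{Effective linear representation by retraction}\label{sec:embedding}

Fix a presentation $X$.  Let $\abs{\cdot}$ and $\ip{\cdot}{\cdot}$ be the norm and inner
product of $\ell^2$, with coordinates indexed by $i\ge1$.  Call a point of $\ell^2$
\emph{rational} if it has finite support and rational entries.  Compute positive integers
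$N_i\ge2^i\norm{v_i}$, put $z_i=v_i/N_i$, and define
\[
 A:\ell^2\to X,\qquad Aa=\sum_i a_iz_i .
\]
Since $\norm{z_i}\le2^{-i}$, we have $\norm{Aa}\le\abs a$.  The range of $A$ contains the
core, so it is dense.  Put
\[
 K=\{b\in\ell^2:\ip ba\le\norm{Aa}\text{ for all }a\in\ell^2\},
 \qquad
 \Gamma=\{y\in\ell^2:\abs{y_i}\le2^{-i}\text{ for all }i\}.
\]
Testing with plus or minus the coordinate vectors shows that $K\subseteq\Gamma$.  The cube
$\Gamma$ lies in the unit ball of $\ell^2$.

\begin{lemma}[A computable retraction onto $K$]\label{lem:retract}
For each $y\in\ell^2$, the function
\[
 G_y(b)=\norm{A(y-b)}+\tfrac12\abs b^2
\]
has a unique minimizer $Py$ in $\ell^2$, and the following hold.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=3pt]
\item $Py\in K$ for all $y$, and $Py=y$ for $y\in K$.
\item From an index of $X$, a rational point $y'$ and a rational $\delta>0$, one can
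compute a rational point $b$ such that $\abs{b-Py}\le5\sqrt\delta$ for every $y$ with
$\abs{y-y'}\le\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first term of $G_y$ is convex, so the parallelogram law gives
\begin{equation}\label{eq:par}
 \tfrac14\abs{b-c}^2\le G_y(b)+G_y(c)-2G_y\bigl(\tfrac{b+c}2\bigr)
 \le G_y(b)+G_y(c)-2\inf G_y .
\end{equation}
Hence minimizing sequences are Cauchy, and the continuous function $G_y\ge0$ has exactly
one minimizer.

(a) For $a\in\ell^2$ and $\tau>0$,
\[
 0\le G_y(Py-\tau a)-G_y(Py)\le\tau\norm{Aa}-\tau\ip{Py}a+\tfrac12\tau^2\abs a^2 .
\]
Dividing by $\tau$ and letting $\tau\to0$ gives $Py\in K$.  If $y\in K$, then for every $a$
\[
 G_y(y-a)-G_y(y)=\norm{Aa}-\ip ya+\tfrac12\abs a^2\ge0,
\]
so $Py=y$.

(b) Form a finite $\delta$-net of rational points in $\Gamma$, by placing a grid on
sufficiently many initial coordinates.  At a net point, $G_{y'}$ is the norm of a core
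vector plus a rational number.  Compute these values within $\delta$, and let $b$ be a net
point whose computed value is least.

Suppose $\abs{y-y'}\le\delta$.  Then $\abs{G_y-G_{y'}}\le\delta$ everywhere, so $b$
minimizes $G_y$ over the net up to $4\delta$.  Also $G_y$ is $2$-Lipschitz on $\Gamma$, and
$Py\in\Gamma$ lies within $\delta$ of the net.  Thus $G_y(b)\le G_y(Py)+6\delta$.
Taking $c=Py$ in~\eqref{eq:par} gives $\abs{b-Py}^2\le24\delta$.
\end{proof}

The next construction is a version of Schoenberg's curve~\cite{Schoenberg,Sagan}.  It does
not depend on $X$.

\begin{lemma}[A curve filling the cube]\label{lem:curve}
There is a surjection $\gamma:[0,1]\to\Gamma$ that can be approximated uniformly, to any
requested accuracy, by a computed polygonal path with rational breakpoints and rational
vertices.
\end{lemma}

\begin{proof}
Let $g:\R\to[-1,1]$ have period $1$, equal $1$ on $[0,\frac14]$ and $-1$ on
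$[\frac12,\frac34]$, and be affine on $[\frac14,\frac12]$ and $[\frac34,1]$.  Using the
injection $k(i,j)=2^i3^j$, set
\[
 \gamma_i(t)=\sum_{j\ge1}2^{-i-j}g\bigl(4^{k(i,j)}t\bigr).
\]
Then $\gamma(t)\in\Gamma$.  The terms with $i,j\le N$ form a polygonal path of the required
kind within $2^{1-N}$ of $\gamma$.

Given $y\in\Gamma$, binary expansion provides signs $\sigma_k=\pm1$, $k\ge0$, with
$y_i=\sum_{j\ge1}2^{-i-j}\sigma_{k(i,j)}$ for all $i$.  Let
$t=\sum_{k\ge0}(1-\sigma_k)4^{-k-1}\in[0,1]$.  The fractional part of $4^kt$ equals
$(1-\sigma_k)/4$ plus a number in $[0,\frac16]$.  Hence $g(4^kt)=\sigma_k$ for all $k$, and
$\gamma(t)=y$.
\end{proof}

\begin{theorem}[Effective Banach--Mazur theorem; {\cite[Thm.~3.2]{Ballus}}]
\label{thm:embedding}
Uniformly in a valid index of a real computable Banach presentation $X$, one can compute a
linear isometry $J:X\to C([0,1])$, where $C([0,1])$ has its standard presentation.  The
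inverse of $J$ is computable on $J[X]$.
\end{theorem}

\begin{proof}
\step{Step 1: a path through $K$.}
By Lemmas~\ref{lem:retract}(a) and~\ref{lem:curve}, the path $\pi=P\circ\gamma$ has range
exactly $K$.  Given a rational $\delta>0$, compute a polygonal path $\tilde\gamma$ within
$\delta/2$ of $\gamma$, and an integer $L\ge1$ such that $\tilde\gamma$ moves by at most
$\delta/2$ in time $1/L$.  Apply Lemma~\ref{lem:retract}(b) to $y'=\tilde\gamma(k/L)$ for
$0\le k\le L$.  The resulting points $b^{(k)}$ satisfy
$\abs{b^{(k)}-\pi(t)}\le5\sqrt\delta$ whenever $\abs{t-k/L}\le1/L$.  Their linear
interpolant is therefore uniformly within $5\sqrt\delta$ of $\pi$.  So $\pi$ is continuous,
and we can compute a name in $C([0,1])$ of each coordinate $\pi_i$.

\step{Step 2: the isometry.}
For every $a\in\ell^2$,
\begin{equation}\label{eq:norming}
 \sup_t\abs{\ip{\pi(t)}a}=\sup_{b\in K}\abs{\ip ba}=\norm{Aa}.
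\end{equation}
In the second equality, the upper bound is the definition of $K$ applied to $\pm a$.  For
the lower bound, the classical Hahn--Banach theorem gives $\phi\in X^*$ with
$\norm\phi\le1$ and $\phi(Aa)=\norm{Aa}$; take $b=(\phi(z_i))_i\in K$.  The functional
$\phi$ plays no part in the algorithm.  By~\eqref{eq:norming}, the rule
$J(Aa)=\ip{\pi(\cdot)}a$ is a well-defined linear isometry on the dense range of $A$, and
it extends to $X$.

\step{Step 3: computing $J$ and its inverse.}
We have $Jv_i=N_i\pi_i$, which is computable by Step~1.  To approximate $Jx$ within
$2^{-n}$, read from a name of $x$ a core vector $v_i$ within $2^{-n-1}$ of $x$, and
approximate $Jv_i$ within $2^{-n-1}$.  Conversely, given a name of $Jx$, test the
semidecidable conditions $\norm{Jv_i-Jx}_\infty<2^{-n}$ for all $i$ in parallel.  One
succeeds by density, and then $\norm{v_i-x}<2^{-n}$.  All these algorithms use only the
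index of $X$.
\end{proof}

\begin{remark}[Hahn--Banach can be omitted]
The lower bound in~\eqref{eq:norming} also follows from minimality.  For $\lambda>0$ let
$b=P(\lambda a)$ and $d=\lambda a-b$.  For $0<\tau<1$,
\[
 0\le G_{\lambda a}(b+\tau d)-G_{\lambda a}(b)
 =-\tau\norm{Ad}+\tau\ip bd+\tfrac12\tau^2\abs d^2,
\]
so $\ip bd\ge\norm{Ad}$.  Hence
$\lambda\ip ba\ge\ip bd\ge\norm{Ad}\ge\lambda\norm{Aa}-1$.  Now divide by $\lambda$ and let
$\lambda\to\infty$.
\end{remark}

\section{Evidence transport by direct comparison}\label{sec:transport}

\subsection{The refinement hypotheses}

Fix an integer $r\ge2$ and a rational $h_0\in(0,1]$, and put $\alpha=r-1$ and
$h_n=h_02^{-n}$.  Level $n$ is a cover of $(0,1)$ by $M_n$ rational intervals $V_{n,a}$.
Write $\abs f_{r,V}=\norm{f^{(r)}}_{L^2(V)}$.  The following are the hypotheses
of~\cite[Thm.~7.4]{Ballus}, with the same numbering.  The data are supplied effectively in
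$n$, and the constants do not depend on $n$ or $a$.

\begin{enumerate}[label=(H\arabic*),itemsep=3pt]
\item \textbf{Geometry.}  We have $c_Mh_n^{-1}\le M_n\le C_Mh_n^{-1}$ with $c_M>0$, and no
point lies in more than $\kappa$ patches of one level.  A patch has at most $D$ neighbours
at its level, and levels $n$ and $n+1$ have at most $D_RM_{n+1}$ refinement incidences.

\item \textbf{Partitions.}  Level $n$ has a subordinate partition of unity $(\chi_{n,a})_a$
of continuous rational piecewise-linear functions, with $0\le\chi_{n,a}\le1$ and
$\norm{\chi_{n,a}'}_\infty\le C_\chi/h_n$ for a rational $C_\chi$.

\item \textbf{Local evidence.}  There are a represented $f\in W^{r,2}(0,1)$, rationals
$R\ge\abs f_{r,(0,1)}$ and $C_0,C_1\ge0$, and codes $u_{n,a}$ with accepted evidence for
\[
 \norm{f-u_{n,a}}_{L^2(V_{n,a})}\le C_0h_n^r\abs f_{r,V_{n,a}},\qquad
 \norm{f'-u_{n,a}'}_{L^2(V_{n,a})}\le C_1h_n^{\alpha}\abs f_{r,V_{n,a}}.
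\]

\item \textbf{Synthesis.}  The code $p_n=\sum_a\chi_{n,a}u_{n,a}$ is formed exactly.  Its
derivation contains accepted evidence $W_n$ for $\norm{f-p_n}\le E_n$, where
\[
 E_n=C_*Rh_n^\alpha,\qquad C_*=\kappa\bigl((1+C_\chi)C_0+C_1\bigr).
\]
Transitions between consecutive levels are certified from $W_n$ and $W_{n+1}$.

\item \textbf{Shared history.}  One compiler builds genealogies $H_n$ of $p_n$ from the
supplied evidence, without recertifying the limit from a name of it.  The graph $H_{n+1}$
refers to $H_n$ without copying it, and adds the new local witnesses, synthesis, scale
estimate and transition.

\item \textbf{Encoding.}  There is a nondecreasing sequence $\beta_n\ge1$ with
$\log_2(M_n+2)\le b_H\beta_n$.  The size $B_n$ of the ordinary level-$n$ data and the bit
length of $p_n$ satisfy
\[
 b_-M_n\beta_n\le B_n\le b_+M_n\beta_n,\qquad \abs{p_n}\le b_pB_n,
\]
where $b_->0$.  Level $n$ adds at most $b_NM_n$ nodes, of bounded arity, whose labels and
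payloads occupy at most $b_HM_n\beta_n$ bits in total.

\item \textbf{Checking.}  The fixed-arity rational operations in a level-$n$ node involve
$O(\beta_n)$ bits.  A node on $O(b)$-bit data can be checked in time $\mathcal A(b)$, where
$\mathcal A$ is nondecreasing.
\end{enumerate}

\subsection{The analytic estimate}

Hypothesis (H4) supplies evidence for a standard partition-of-unity
bound~\cite{MelenkBabuska}.  We prove the bound as well, so that nothing depends on the
soundness of a rule that quotes it.

\begin{lemma}[Scale estimate]\label{lem:scale}
Under \textup{(H1)--(H3)}, $\norm{f-p_n}\le E_n$.
\end{lemma}

\begin{proof}
Omit the index $n$.  Put $e_a=f-u_a$ and $e=f-p=\sum_a\chi_ae_a$.  By the product rule,
almost everywhere,
\[
 \abs e+\abs{e'}\le\sum_ag_a,\qquad
 g_a:=\mathbf 1_{V_a}\bigl((1+C_\chi/h)\abs{e_a}+\abs{e_a'}\bigr).
\]
By (H3) and $h\le1$, we have $\norm{g_a}_{L^2}\le\kappa^{-1}C_*h^\alpha\abs f_{r,V_a}$.  At
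most $\kappa$ patches contain any point, so the Cauchy--Schwarz inequality gives
\[
 \norm e^2\le\kappa\sum_a\norm{g_a}_{L^2}^2
 \le\kappa^{-1}C_*^2h^{2\alpha}\sum_a\abs f_{r,V_a}^2
 \le(C_*Rh^\alpha)^2.\qedhere
\]
\end{proof}

\subsection{The transport theorem}

\begin{theorem}[Transport at encoding cost; {\cite[Thm.~7.4]{Ballus}}]\label{thm:transport}
Assume \textup{(H1)--(H7)}.  Then $\sum_{j\le n}M_j\beta_j=O(M_n\beta_n)$.  Moreover, there
are a computable name $\nu$ of $f$, a system of provenance-complete certificates over $\nu$,
and a computable level selector $m=m(\varepsilon)$ with the following properties for
rational $0<\varepsilon\le1$.
\begin{enumerate}[label=(\roman*),itemsep=2pt,topsep=3pt]
\item The level satisfies $m\le\log_2(1/\varepsilon)/(r-1)+O(1)$.
\item The certificate at tolerance $\varepsilon$ contains all of $H_m$ and has size
$O(B_m)$.
\item $Q_{\rm target}=0$.
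\item Excluding the checks of primitive local witnesses, $H_m$ can be verified in time
$O(M_m\mathcal A(\beta_m))$.
\item If $\beta_n=O(n+1)$, the certificate has size
$O\bigl(\varepsilon^{-1/(r-1)}(1+\log(1/\varepsilon))\bigr)$.  If in addition the local
evidence at level $n$ is generated with source precision $O(\beta_n)$, then
$Q_{\rm source}=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.
\end{enumerate}
The implied constants depend only on the fixed parameters of the hypotheses.
\end{theorem}

\begin{proof}
\step{Step 1: the name.}
Let $c\ge0$ be the least integer with $2E_0\le2^c$, and set
\[
 \mu(s)=\lceil(s+c)/\alpha\rceil,\qquad \nu(s)=p_{\mu(s)}.
\]
Since $E_n=E_02^{-\alpha n}$, Lemma~\ref{lem:scale} gives
$\norm{f-\nu(s)}\le E_{\mu(s)}\le2^{-s-1}$.  For $t\ge s$, apply symmetry, triangle and
weakening once each to $W_{\mu(t)}$ and $W_{\mu(s)}$.  The result is evidence for
$\norm{\nu(t)-\nu(s)}\le2^{-s}$.  Thus $\nu$ is a computable name of $f$.

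\step{Step 2: the certificate.}
Given $\varepsilon>0$, let $s\ge0$ be least with $2^{1-s}<\varepsilon$, put $m=\mu(s)$, and
return
\[
 \bigl(p_m,\ 2^{1-s},\ (s,0),\ H_m\bigr).
\]
The test~\eqref{eq:check} succeeds because $\nu(s)=p_m$.  Both steps use only the
compiler's output, which gives (iii).  For $\varepsilon\le1$ we have
$2\le s\le2+\log_2(1/\varepsilon)$, which gives (i).

\step{Step 3: the count.}
By (H1),
\[
 \sum_{j\le n}M_j\le C_M\sum_{j\le n}h_j^{-1}\le2C_Mh_n^{-1}\le\frac{2C_M}{c_M}M_n .
\]
As $\beta_j\le\beta_n$, this proves $\sum_{j\le n}M_j\beta_j=O(M_n\beta_n)$.  By (H5) and
(H6), the graph $H_m$ therefore has $O(M_m)$ nodes and $O(M_m\beta_m)$ bits of labels and
payloads.  It has $O(M_m)$ references, each of length $O(\log(M_m+2))=O(\beta_m)$.  The
entries $2^{1-s}$ and $(s,0)$ take $O(s)$ bits, and $s\le\alpha2^m\le\alpha M_m/c_M$.
Together with $\abs{p_m}\le b_pB_m$ and $M_m\beta_m\le B_m/b_-$, these bounds give (ii).
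Each node costs at most $\mathcal A(\beta_m)$ to check, which gives (iv).

Finally, (i) implies $M_m=O(2^m)=O(\varepsilon^{-1/\alpha})$, and, if $\beta_n=O(n+1)$, also
$\beta_m=O(1+\log(1/\varepsilon))$.  Since $B_m\le b_+M_m\beta_m$ and the certificate uses
no level beyond $m$, both claims of (v) follow.
\end{proof}

\begin{remark}[What the shorter proof retains]
The transitions between consecutive levels still belong to $H_m$, and Step~3 pays for them.
The proof simply makes no use of them in constructing the name.  Nor does it use
summability of the errors: a name can be built in the same way from any computable sequence
of certified rational bounds $E_n$ decreasing to $0$, by taking $\mu(s)$ least with
$E_{\mu(s)}\le2^{-s-1}$.  The geometric count in Step~3 cannot be dropped, since it is one
of the assertions of the theorem.
\end{remark}

\section{Relation to earlier work}\label{sec:related}

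\subsection{Certified refinement}

The closest work is~\cite{Ballus}, which contains the only earlier proofs of the two
theorems known to us.  The certificate model, the hypotheses, the zero-distance witness and
the geometric count all come from there.  That paper also applies the triangle rule to
$W_n$ and $W_{n+1}$; our change is to apply it to arbitrary pairs of levels, as in the usual
proof that a convergent sequence is Cauchy.  Lemma~\ref{lem:scale} is the estimate of Melenk
and Babu\v{s}ka~\cite{MelenkBabuska}, with the function and its derivative treated together.

\subsection{Universal spaces and convex minimization}

Evaluation on the dual unit ball is the classical route to the Banach--Mazur theorem; see
Benyamini~\cite{Benyamini}, who also discusses curves that fill compact convex sets.
Coordinates for that ball in a product of intervals are standard, and appear in computable
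form in~\cite{GherardiMarcone,Ballus}.  Computable universality of $C([0,1])$ as a metric
space is due to Bagaviev et al.~\cite{Bagaviev}.  Our search for the inverse is the one used
in~\cite{Ballus}.

The map $P$ comes from Moreau's theory of proximal maps~\cite{Moreau}.  The point $y-Py$ is
the proximal point of the seminorm $a\mapsto\norm{Aa}$, and by Moreau's decomposition $Py$
is the point of $K$ nearest to $y$.  Computing a minimizer from a quantitative uniqueness
estimate such as~\eqref{eq:par} is a familiar method~\cite{Kohlenbach}; for the
computability of projections onto convex sets, see Neumann~\cite{Neumann}.  What we add is
the combination of this retraction with Schoenberg's curve.  It lets one parametrize the
dual ball from the norm alone, without first constructing a dense set of computable
functionals.

\section{Scope and limitations}\label{sec:limits}

\begin{enumerate}[label=(\arabic*),itemsep=2pt]
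\item Theorem~\ref{thm:transport} is an upper bound in one dimension, relative to a fixed
encoding.  As in~\cite{Ballus}, the compiler and its cost per level are hypotheses of the
theorem.
\item Theorem~\ref{thm:embedding} concerns real scalars and valid indices.  We claim no
bound on the running time of the embedding.
\item The proofs have not been checked in a proof assistant.
\end{enumerate}

\section{Conclusion}

In each theorem, a finite comparison replaces an intermediate construction.  Two stored
error bounds certify the distance between any two refinement levels, so the limit needs no
chain of transitions.  Finitely many values of a strongly convex function determine a point
of the dual ball to any accuracy, so the embedding needs no effective extension theorem.

\end{document}
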